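# Universal Glivenko–Cantelli Classes Need Not Come from Vapnik–Červonenkis Classes

Claude

*Autonomous unpublished manuscript*

Dudley, Giné and Zinn asked whether every Glivenko–Cantelli class of sets, for one law or for all laws, becomes a Vapnik–Červonenkis class when a suitable small set is deleted from each member. Both answers are negative. Our main result gives, for any nonatomic law $P$ on a Polish space, a Borel-parametrized class of countable sets with two properties. Over this class, the empirical measure of every nonatomic law is almost surely within $1/n$ of that law. Yet any image admissible Suslin class that covers each member by a set of $P$-measure less than one must shatter all finite subsets of some infinite set. We also characterize the universal Glivenko–Cantelli property for image admissible Suslin classes of sets in a Polish space, without assuming separability. It holds if and only if no Cantor set is finitely shattered, and if and only if the proposed reduction works on some Cantor subset of every Cantor set.

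KEY WORDS: Laws of large numbers; Vapnik–Červonenkis classes; bracketing; perfect sets.

## 1. INTRODUCTION

Let $X$ be a Polish space with its Borel σ-algebra. For a law $P$ on $X$, let $P_n$ be the empirical measure of the first $n$ coordinates of $(X,P)^\infty$, and write $Pf:=\int f\,dP$. For a uniformly bounded class $\mathcal F$ of measurable functions put
$$\|P_n-P\|_{\mathcal F}:=\sup_{f\in\mathcal F}|P_nf-Pf|.$$
The class is *Glivenko–Cantelli* for $P$ if this tends to zero almost surely, and *universal* Glivenko–Cantelli if it does so for every $P$. Sets are identified with their indicators.

We call $\mathcal F$ *Suslin*, short for image admissible Suslin, if $\mathcal F=\{f_\theta:\theta\in\Theta\}$ with $\Theta$ Polish and $(\theta,x)\mapsto f_\theta(x)$ Borel. It is *separable* if it has a countable subset that is dense for pointwise convergence.

The class $\mathcal F$ *finitely shatters* a set $Y$ *at levels* $\alpha<\beta$ if for any disjoint finite $M,M'\subset Y$ some $f\in\mathcal F$ has $f<\alpha$ on $M$ and $f>\beta$ on $M'$. When no levels are named, some pair is understood, and for finite $Y$ we just say "shatters." A class of sets is a *Vapnik–Červonenkis* (VC) class if its dimension, the supremum of the sizes of shattered sets, is finite. A *Cantor set* is a homeomorphic copy of $\{0,1\}^{\mathbb N}$.

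Dudley, Giné and Zinn [8] characterized, for Suslin classes, convergence that is uniform in $P$. For sets, the condition is the VC property. For one law, and for the universal property, they proposed to reduce to VC classes in the following way.

**Definitions.** A sequence $\{\mathcal D_m\}$ of classes of measurable sets is *$P$-asymptotically null* if $\sup_{A\in\mathcal D_m}P(A)\to0$ as $m\to\infty$, and $\sup_{A\in\mathcal D_m}P_n(A)\to0$ in outer probability as $m,n\to\infty$. A class $\mathcal C$ *localizes for $P$* to classes $\mathcal C_m$ if there is such a sequence for which
$$\text{for all } C\in\mathcal C\text{ and all } m,\text{ some }A\in\mathcal D_m\text{ has } C\setminus A\in\mathcal C_m .$$
It *localizes universally* if one sequence $\{\mathcal D_m\}$, of classes of universally measurable sets, works for every nonatomic law.

Localization to sufficiently measurable VC classes implies the Glivenko–Cantelli property for $P$, and universal localization implies the universal property (Ref. 8, Corollaries 1 and 3). After each of these corollaries the authors ask whether the converse holds.

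The closest later work concerns separable classes. Adams and Nobel [1] showed that separable VC classes have finite bracketing numbers. Van Handel [16] showed that a uniformly bounded separable class is universal Glivenko–Cantelli exactly when it has finite bracketing numbers for every law. Such a class of sets therefore localizes for each law separately. He also pointed out that his theorem fails without separability. His example of a universal class with infinite bracketing numbers is, however, a VC class. This leaves open the natural common extension of the VC and bracketing theories: that every Suslin universal Glivenko–Cantelli class localizes to Suslin VC classes, one law at a time.

Our main result (Theorem 2 and Corollary 2) refutes this, and the failure is extreme in two respects. The counterexample satisfies $\|Q_n-Q\|\le 1/n$ almost surely for *every* nonatomic law $Q$. Moreover, for the given nonatomic law $P$ it does not localize to any Suslin classes that are free of infinite finitely shattered sets. These include, besides the Suslin VC classes, the Suslin classes with no infinite Littlestone or VCL tree, which arise in universal learning [7].

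Theorem 1 supplies a description that is correct. For a Suslin class of sets, each of the following is equivalent to the universal Glivenko–Cantelli property:

- No Cantor set is finitely shattered.
- The shattered configurations can be exhausted by two operations, doubling and countable splitting. Doubling alone yields exactly the VC classes.
- Every Cantor set has a Cantor subset on which the class localizes universally to finite classes.

So the reduction proposed in Ref. 8 is valid locally but not globally. The first criterion extends to uniformly bounded Suslin classes of functions (Corollary 1).

Theorem 2 assumes that the covering class is Suslin, and under the continuum hypothesis this assumption cannot simply be dropped. We therefore also give two short countable examples (Propositions 2 and 3). They answer the two original questions with no joint measurability required of the classes $\mathcal C_m$.

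We use one standard estimate (e.g., Ref. 4, Section 3). There is an absolute constant $c_0$ such that, if $\mathcal V$ has dimension at most $d$, where $d\ge1$, and the $\sigma_l$ are independent random signs, then for any points $x_1,\dots,x_s$,
$$E\sup_{V\in\mathcal V}\Big|\sum_{l=1}^s\sigma_l1_V(x_l)\Big|\le c_0\sqrt{ds}.\tag{1}$$

## 2. GLIVENKO–CANTELLI CLASSES

A class $\mathcal C$ has *finite bracketing numbers* for $P$ if for each $\varepsilon>0$ there are finitely many pairs of measurable sets $L\subset U$, with $P(U\setminus L)<\varepsilon$, such that each $C\in\mathcal C$ satisfies $L\subset C\subset U$ for one of the pairs.

Given successively finer finite measurable partitions $\pi_m$, let $\partial_mC$ be the union of the cells of $\pi_m$ that meet both $C$ and its complement.

**Lemma 1.** If $\sup_{C\in\mathcal C}P(\partial_mC)\to0$, then $\mathcal C$ localizes for $P$ to finite classes, with $\mathcal D_m:=\{\partial_mC:C\in\mathcal C\}$.

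*Proof.* The set $C\setminus\partial_mC$ is a union of cells of $\pi_m$, and there are finitely many such unions. For $m\ge k$ we have $\partial_mC\subset\partial_kC$, so
$$\sup_{A\in\mathcal D_m}P_n(A)\le\max_{A\in\mathcal D_k}P_n(A).$$
The right side tends almost surely to $\max_{A\in\mathcal D_k}P(A)$, which is small for large $k$. □

**Proposition 1.** Let $\mathcal C$ be a countable class of measurable sets, closed under complements. Then $\mathcal C$ localizes for $P$ to VC classes if and only if it has finite bracketing numbers for $P$.

*Proof.* If the bracketing numbers are finite, apply Lemma 1 to the partitions generated by brackets of sizes $1,1/2,\dots,1/m$. This direction holds for any class.

Conversely, choose $m$ so that all sets in $\mathcal D_m$ have measure less than $\varepsilon$. For each $C$ choose $V_C\in\mathcal C_m$ with $V_C\subset C$ and $P(C\setminus V_C)<\varepsilon$. The $V_C$ form a countable VC class, which has finite bracketing numbers by Ref. 1 (or Ref. 16, Theorem 1.6). Hence there are sets $L_C\subset C$, only finitely many of them distinct, with $P(C\setminus L_C)<2\varepsilon$. The pairs $(L_C,\,X\setminus L_{X\setminus C})$ are brackets of size less than $4\varepsilon$. □

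It remains to find a countable Glivenko–Cantelli class with infinite bracketing numbers. Finite planes were used for related purposes in Refs. 3 and 16.

**Proposition 2.** There are a law $P$ and a countable Glivenko–Cantelli class for $P$ that does not localize for $P$ to any VC classes.

*Proof.* Take primes $p_r$ with $\sum_r1/p_r<\infty$. Let $P$ be the product of the uniform laws on $X:=\prod_r\mathbb F_{p_r}^2$. Let $\mathcal L_r$ consist of the $p_r^2$ sets $\{x:x_r\in\ell\}$, where $\ell$ is the graph of an affine function on $\mathbb F_{p_r}$. Each has measure $1/p_r$. Let $\mathcal C$ consist of all these sets and their complements.

Three independent points lie in a common member of $\mathcal L_r$ with probability at most $p_r^2p_r^{-3}$. Therefore
$$E\sup_{r>s}\ \sup_{L\in\mathcal L_r}P_n(L)^3\le\frac3n+\sum_{r>s}\frac1{p_r}.$$
Since $\bigcup_{r\le s}\mathcal L_r$ is finite, $\|P_n-P\|_{\mathcal C}\to0$ in probability, and hence almost surely (Ref. 8, Theorem 1).

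Now let $P(U)\le1/2$. At least half of the points $v\in\mathbb F_{p_r}^2$ are *bad*, meaning that $\{x:x_r=v\}\not\subset U$. The values of a random affine function are pairwise independent. So the number of bad points on its graph has mean $M\ge p_r/2$ and variance at most $M$. By Chebyshev's inequality, $U$ includes at most a fraction $2/p_r$ of the members of $\mathcal L_r$. A fixed finite number of such sets $U$ cannot cover the members of $\mathcal L_r$ for all large $r$. So $\mathcal C$ does not have finite bracketing numbers, and Proposition 1 applies. □

*Remark.* This method cannot produce a universal Glivenko–Cantelli class. In such a class, a countable subclass dense in $L^1(P)$ has finite bracketing numbers by Ref. 16. Its brackets contain all the other members up to null sets. The difficulty in Section 4 is that the obstruction must be carried by null sets, and uncountable VC classes can cover very rich families of these.

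## 3. UNIVERSAL GLIVENKO–CANTELLI CLASSES

Let $\mathcal C$ be a Suslin class of sets. For $s\in\{0,1\}^n$ put
$$W_s:=\{x\in X^n:\text{ some }C\in\mathcal C\text{ has }1_C(x_l)=s_l\text{ for all }l\},\qquad \Sigma_n:=\bigcap_{s\in\{0,1\}^n}W_s .$$
These sets are analytic, and $\Sigma_n$ consists of the shattered $n$-tuples of distinct points.

We use the following theorem of Talagrand [15], stated as Theorem 3 in Ref. 8. If $\mathcal C$ is not universal Glivenko–Cantelli, then
$$\text{some nonatomic law }Q\text{ has }Q^n(\Sigma_n)=1\text{ for all }n.\tag{2}$$

**Definition.** For analytic $R\subset X^n$, the *double* $R'$ is the set of all
$$(x_{1,0},x_{1,1},\dots,x_{n,0},x_{n,1})\in\Sigma_{2n}$$
whose *transversals* $(x_{1,s_1},\dots,x_{n,s_n})$, $s\in\{0,1\}^n$, all belong to $R$. It is again analytic. The *removable* sets form the smallest family of analytic subsets of the powers of $X$ such that:

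(i) The empty set is removable.

(ii) If $R'$ is removable, so is $R$.

(iii) A countable union of removable subsets of $X^n$ is removable.

The successive doubles of $X$ are $\Sigma_2,\Sigma_4,\Sigma_8,\dots$. Thus $\mathcal C$ is a VC class exactly when $X$ is removable by (i) and (ii) alone. The decomposition in Corollary 4 of Ref. 8 splits $X$ itself. Rule (iii) allows splitting in any power of $X$ and at any stage.

A set is *universally null* if it has outer measure zero for all nonatomic laws.

**Theorem 1.** For a Suslin class $\mathcal C$ of subsets of a Polish space $X$, the following are equivalent:

(a) $\mathcal C$ is a universal Glivenko–Cantelli class.

(b) Every set finitely shattered by $\mathcal C$ is universally null.

(c) No Cantor set is finitely shattered by $\mathcal C$.

(d) $X$ is removable.

(e) Every Cantor set in $X$ includes a Cantor set $Y$ such that $\{C\cap Y:C\in\mathcal C\}$ localizes universally, on $Y$, to finite classes.

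The implication (a) ⇒ (b) is Proposition 7 of Ref. 8. Proposition 9 there shows, under the continuum hypothesis, that the converse can fail without measurability. The implication (c) ⇒ (a) can also be obtained quickly from (2) and a theorem of Mycielski [12]. Condition (d) is modeled on the ranks used by Shelah [14] and by Kubiś and Shelah [10] to detect perfect homogeneous sets. The weak limit in the proof of (e) follows an idea used in Refs. 6 and 16.

*Proof.* As noted, (a) implies (b). A Cantor set carries a nonatomic law, so (b) implies (c).

(d) ⇒ (a). If (a) fails, take $Q$ as in (2). The Cauchy–Schwarz inequality, applied once in each coordinate, gives
$$Q^{2n}(R')\ge Q^n(R)^{2^n}.$$
So the analytic sets that are null for the powers of $Q$ form a family closed under (i)–(iii). Every removable set is then null, and $X$ is not removable.

(c) ⇒ (d). Suppose that $X$ is not removable. Index the coordinates of $X^{2^k}$ by the binary words $u$ of length $k$, so that doubling replaces $u$ by $u0$ and $u1$. A *selector at level $k$* assigns a bit $s_u$ to each such word.

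We construct complete separable metric spaces $Z_k$ and continuous maps $p_k:Z_k\to X^{2^k}$ whose ranges are not removable and, for $k\ge1$, lie in $\Sigma_{2^k}$. For each selector $s$ at level $k$ we also construct a continuous map $q_s:Z_{k+1}\to Z_k$ with
$$p_k(q_sz)_u=p_{k+1}(z)_{us_u}.\tag{3}$$

Let $Z_0:=X$, with $p_0$ the identity. Suppose $Z_k$ is given. By (ii), $p_k(Z_k)'$ is not removable. In particular $\Sigma_{2^{k+1}}$ is nonempty, so it is the range of a continuous map $\phi$ on $\mathbb N^{\mathbb N}$. Let $Z^*$ be the set of all $(w,(z_s)_s)$, with $w\in\mathbb N^{\mathbb N}$ and $z_s\in Z_k$, such that $p_k(z_s)$ is the transversal of $\phi(w)$ given by $s$, for every $s$. It is closed in a finite product of Polish spaces. On $Z^*$ put $p_{k+1}:=\phi(w)$ and $q_s:=z_s$. Then (3) holds, and $p_{k+1}(Z^*)=p_k(Z_k)'$.

There are finitely many compositions of maps $q_s$ leading from $Z^*$ to the spaces $Z_l$, $l\le k$. By continuity and separability, $Z^*$ is a countable union of closed sets, each of which has image of diameter at most $2^{-k}$ under all these compositions. By (iii), one of these closed sets has nonremovable image under $p_{k+1}$. Take it as $Z_{k+1}$. This completes the construction. Choose points $z_k\in Z_k$.

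Fix $l$, and for each word $u$ of length $l$ fix an infinite binary sequence $b_u$ extending $u$. At each level $j\ge l$, use the selector that follows $b_u$ at the word $b_u|j$, for every $u$, and is zero elsewhere. Composing gives maps $r_k:Z_k\to Z_l$ for $k>l$. Their ranges are nonempty and decreasing, with diameters at most $2^{1-k}$. So $r_k(z_k)$ converges to some $z\in Z_l$. By (3),
$$p_k(z_k)_{b_u|k}=p_l(r_kz_k)_u\longrightarrow p_l(z)_u .$$

The case $l=0$ shows that $h(b):=\lim_kp_k(z_k)_{b|k}$ exists uniformly in $b\in\{0,1\}^{\mathbb N}$. So $h$ is continuous. For $l\ge1$ we obtain $(h(b_u))_u\in\Sigma_{2^l}$. Any finitely many distinct sequences occur among the $b_u$ of such a system if $l$ is large. Hence $h$ is one-to-one, and its range is a finitely shattered Cantor set. Thus (a)–(d) are equivalent.

(e) ⇒ (c). On a set $Y$ as in (e), the class is universal Glivenko–Cantelli (Ref. 8, Corollary 3). So $Y$ is not finitely shattered, and neither is any set including it.

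(c) ⇒ (e). Let $Z$ be a Cantor set. Analytic sets have the Baire property, so each $W_s\cap Z^n$ differs by a meager set $M_s$ from a set $O_s$ open in $Z^n$. The Kuratowski–Mycielski theorem (Ref. 9, Theorem 19.1) says that, given countably many meager subsets of the powers of $Z$, there is a Cantor set $Y\subset Z$ whose tuples of distinct points avoid all of them. Apply it to the sets $M_s$ and the boundaries of the sets $O_s$. We obtain $Y$ with the following property:

(∗) Any distinct $a_1,\dots,a_n\in Y$ have disjoint neighborhoods $U_1,\dots,U_n$ in $Y$ such that each $W_s$, $s\in\{0,1\}^n$, either includes $U_1\times\dots\times U_n$ or is disjoint from it.

Identify $Y$ with $\{0,1\}^{\mathbb N}$, and let $\pi_m$ be its partition into cylinders of length $m$. These partitions do not depend on a law. By Lemma 1 it suffices to show that $\sup_CQ(\partial_mC)\to0$ for each nonatomic $Q$ on $Y$, where boundaries are now taken in $Y$.

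If not, there are $\delta>0$ and $C_m\in\mathcal C$ with $Q(\partial_mC_m)\ge\delta$ for all $m$. Along a subsequence, the restrictions of $Q$ to $\partial_mC_m$ converge weakly to a nonzero measure $\nu\le Q$. Since $\nu$ is nonatomic, its support $F$ is a Cantor set.

Take distinct $a_1,\dots,a_n\in F$ and cylinders $U_l$ as in (∗). Since $\nu(U_l)>0$, the set $\partial_mC_m$ meets every $U_l$ for all large $m$ in the subsequence. Take such an $m$ exceeding the lengths of these cylinders. Then each $U_l$ contains a point of $C_m$ and a point outside $C_m$. So every $W_s$ meets $U_1\times\dots\times U_n$, and therefore contains $(a_1,\dots,a_n)$. Thus $F$ is finitely shattered, contrary to (c). □

**Corollary 1.** A uniformly bounded Suslin class of functions on a Polish space is universal Glivenko–Cantelli if and only if it finitely shatters no Cantor set at any levels $\alpha<\beta$.

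*Proof.* For given $\alpha<\beta$, let $\Sigma_n$ be the analytic set of tuples of distinct points shattered at these levels. Talagrand's theorem for functions (Ref. 8, Theorem 2) shows that the universal property fails exactly when (2) holds for some $\alpha<\beta$. To put it in this form, condition the law on the set $A$ of that theorem. Its case $n=1$ excludes atoms, and arbitrary patterns are obtained from balanced ones by discarding coordinates.

A nonatomic law on a finitely shattered Cantor set satisfies (2). Conversely, the proofs of (d) ⇒ (a) and (c) ⇒ (d) apply unchanged to these sets $\Sigma_n$, and lead from (2) to a finitely shattered Cantor set. □

Condition (e) cannot be made global. This is so even for countable classes, and even if points may be added to $C$ as well as deleted.

**Proposition 3.** There is a countable universal Glivenko–Cantelli class $\mathcal C$ in $[0,1]^2$ for which no VC classes $\mathcal C_m$ of universally measurable sets and maps $v_m:\mathcal C\to\mathcal C_m$ satisfy
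$$\sup_{C\in\mathcal C}Q(C\,\triangle\,v_m(C))\to0\quad\text{for every nonatomic law }Q.$$
In particular, $\mathcal C$ does not localize universally to VC classes.

*Proof.* We adapt Proposition 6 of Ref. 8. Let $\mathcal S$ consist of the empty set and, for each $k\ge1$, all unions of $k$ intervals with rational endpoints that lie within one subinterval of $[0,1]$ of length $1/k$. Taking for $\mathcal D_m$ the intervals of length at most $1/m$, we see that $\mathcal S$ localizes universally to the classes of unions of at most $m$ intervals. So $\mathcal S$ is universal Glivenko–Cantelli, and hence so is $\mathcal C:=\{S\times[0,1]:S\in\mathcal S\}$.

Suppose that the maps $v_m$ exist. Let $Q_t$ be Lebesgue measure on $\{t\}\times[0,1]$. The sets
$$T_m:=\{t:Q_t(C\,\triangle\,v_m(C))\le1/4\text{ for all }C\in\mathcal C\}$$
cover $[0,1]$, so some $T_m$ is infinite. For any $s$ it contains distinct points $t_1,\dots,t_s$ of diameter less than $1/s$, and $\mathcal S$ shatters these. Thus for each $\sigma\in\{-1,1\}^s$ there is $V_\sigma\in\mathcal C_m$ with
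$$\sigma_l\big(Q_{t_l}(V_\sigma)-1/2\big)\ge1/4\quad\text{for all }l.$$
Let $d\ge1$ bound the dimension of $\mathcal C_m$. Averaging over $\sigma$ and using (1) gives
$$\frac s4\le\int_0^1E\sum_{l=1}^s\sigma_l1_{V_\sigma}(t_l,y)\,dy\le c_0\sqrt{ds},$$
which is false for large $s$. □

## 4. CLASSES UNIFORM OVER THE NONATOMIC LAWS

The class in Proposition 2 is not universal. The class in Proposition 3 does localize for each law separately, by Ref. 16. We now construct a universal class that does not localize even for a single prescribed law.

**Theorem 2.** Let $P$ be a nonatomic law on a Polish space $X$. There is a Suslin class $\mathcal K$ of countable subsets of $X$ with the following properties:

(a) $\mathcal K$ is universal Glivenko–Cantelli. For every nonatomic law $Q$, almost surely $\|Q_n-Q\|_{\mathcal K}\le1/n$ for all $n$.

(b) Let $\mathcal G$ be a Suslin class of functions from $X$ into $[0,1]$. Suppose that for each $K\in\mathcal K$ some $g\in\mathcal G$ has $g=1$ on $K$ and $Pg<1$. Then $\mathcal G$ finitely shatters an infinite set.

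The statement is invariant under Borel isomorphisms. By the isomorphism theorem for measures (Ref. 9, Theorem 17.41), we may take $P$ to be fair coin tossing on $X=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{0,1,\dots\}$. Identify $u\in X$ with the power series $\sum_pu(p)t^p$ in the integral domain $\mathbb F_2[[t]]$.

The map $\langle j,n\rangle:=2^j(2n+1)$ is a bijection from $\mathbb N^2$ onto the positive integers, and $\langle j,n\rangle>n$. Put
$$u^{[j]}:=\sum_{n\ge0}u(\langle j,n\rangle)\,t^n .$$
Let $\Omega$ be the compact set of all sequences $x=(x_i)_{i\ge0}$ in $X$ such that
$$x_i^{[j]}+x_j^{[i]}=x_ix_j\qquad\text{for all }i\ne j.\tag{4}$$
We take
$$\mathcal K:=\{K_x:x\in\Omega\},\qquad K_x:=\{x_0,x_1,\dots\}.$$
The relation $u\in K_x$ is $F_\sigma$, so $\mathcal K$ is Suslin.

With zero on the right of (4), the $x_i$ would be the rows of a symmetric matrix. The product term is the usual algebraic device for excluding four-cycles from a graph (see, e.g., Ref. 11), and it will give (a). For (b), we show that a random solution of (4) can be forgotten in two resampling steps, although each step retains a third of the points.

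First we define the random solution. Let *stage* $0$ of $x$ consist of the digits $x_i(0)$. Let stage $n+1$ consist of the matrix
$$Z^n_{ij}(x):=x_i(\langle j,n\rangle),\qquad i,j\ge0.$$
Each digit belongs to exactly one stage, and (4) says that
$$Z^n_{ij}(x)+Z^n_{ji}(x)=(x_ix_j)(n)\qquad(i\ne j,\ n\ge0).\tag{5}$$
The right side involves only the digits of $x_i$ and $x_j$ in positions $0,\dots,n$. These belong to stages $0,\dots,n$, so (5) can be solved stage by stage.

Define a law $\mu$ on $\Omega$ as follows. Stage $0$ consists of independent fair bits. Given stages $0,\dots,n$, each diagonal entry $Z^n_{ii}$ is a fair bit, and each pair $(Z^n_{ij},Z^n_{ji})$, $i<j$, is uniform over the two solutions of (5). All these choices are conditionally independent.

Next we define resampling. For $x\in\Omega$ and $I\subset\mathbb N$, construct a random element $y=\rho_I(x)$ of $\Omega$ by keeping $y_i:=x_i$ for $i\in I$ and building the other points stage by stage from fresh independent fair bits. For $i\notin I$, the digit $y_i(0)$ is a fresh bit. At stage $n+1$:

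- If $i,j\notin I$ and $i\le j$, then $Z^n_{ij}(y)$ is a fresh bit. For $i<j$, the entry $Z^n_{ji}(y)$ is then determined by (5).
- If $i\notin I$ and $j\in I$, then $Z^n_{ij}(y)$ is determined by (5) from the retained entry $Z^n_{ji}(x)$.

This construction is Borel in $x$, $I$ and the fresh bits.

**Lemma 2.** Let $I,J,L$ partition $\mathbb N$. Let $x$ have law $\mu$, and put $y:=\rho_I(x)$ and $z:=\rho_J(y)$, using independent fresh bits. Then $y$ and $z$ have law $\mu$. For each $i\in L$, the point $z_i$ has law $P$ and is independent of $x$.

*Proof.* Stage $0$ of $y$ consists of independent fair bits. Stages $0,\dots,n$ of $y$ are functions of the same stages of $x$ and of fresh bits. So, given these stages of both $x$ and $y$, the matrix $Z^n(x)$ still has the conditional law used to define $\mu$.

For a pair of indices in $I$, the two entries of $Z^n(y)$ and the right side of (5) are those of $x$. For a pair $j\in I$, $i\notin I$, the entry $Z^n_{ji}(y)=Z^n_{ji}(x)$ is a fair bit, and its partner is determined by (5). For a pair outside $I$, one entry is fresh and the other is determined by (5). Diagonal entries are fair bits, and all the pairs and diagonal entries are conditionally independent. Hence $y$ has law $\mu$. The same argument applies to $z$.

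Now fix all of $x$, and let $i\in L$. The digit $z_i(0)$ is fresh. Condition also on stages $0,\dots,n$ of $y$ and $z$, and consider row $i$ of $Z^n(z)$. If $j\in J$, then
$$Z^n_{ij}(z)=Z^n_{ji}(y)+(z_iz_j)(n).$$
Since $i,j\notin I$, this is a known bit plus the fresh bit that $\rho_I$ assigns to $\{i,j\}$ at this stage. If $j\notin J$, including the case $j=i$, then $Z^n_{ij}(z)$ is a known bit plus the fresh bit that $\rho_J$ assigns to $\{i,j\}$. Different $j$ use different fresh bits, so the row consists of independent fair bits. By induction on the stages, the conditional law of $z_i$ given $x$ is $P$. □

The next lemma takes the place of a Rademacher bound. It is a form of the averaging principle for weakly precompact sequences; compare Bourgain [5].

**Lemma 3.** Let $\mathcal G=\{g_\theta:\theta\in\Theta\}$ be a uniformly bounded Suslin class that finitely shatters no infinite set. Let $y=(y_i)$ be a random sequence in $X$. Let $a_i$ be bounded i.i.d. variables with mean zero, the sequence $(a_i)$ being independent of $y$. Then for any random element $\vartheta$ of $\Theta$, which may depend on both sequences,
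$$E\,a_i\,g_\vartheta(y_i)\to0\qquad\text{as }i\to\infty.$$

*Proof.* We use Rosenthal's dichotomy (Ref. 13; see also Ref. 9, Section 19). A uniformly bounded sequence of real functions $h_i$ on a set has either a pointwise convergent subsequence or an independent subsequence. Independence means that for some $\alpha<\beta$, and any disjoint finite sets $M,M'$ of its indices, there is a point at which $h_i<\alpha$ for $i\in M$ and $h_i>\beta$ for $i\in M'$.

Fix a value of $y$ for which the $a_i$ retain their joint law under a regular conditional distribution given $y$. Almost every value has this property. Write $E_y$ for the corresponding expectation, and put $h_i(\theta):=g_\theta(y_i)$.

An independent subsequence of $(h_i)$ would give infinitely many distinct points $y_i$ forming a finitely shattered set. So every subsequence has a further subsequence along which $h_i$ converges pointwise to a bounded Borel function $h$. Along it,
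$$E_y\,a_i\big(h_i(\vartheta)-h(\vartheta)\big)\to0$$
by dominated convergence. Also $E_y\,a_ih(\vartheta)\to0$ by Bessel's inequality, since the $a_i$ are orthogonal. It follows that $E_y\,a_ih_i(\vartheta)\to0$ along the whole sequence. Integrate over $y$, using dominated convergence again. □

*Proof of Theorem 2.* (a) For $i\ne j$ let
$$R_{ij}:=\{(u,v):u^{[j]}+v^{[i]}=uv\}.$$
Any two distinct points of a member of $\mathcal K$ form a pair in some $R_{ij}$. If all four pairs in $\{u,u'\}\times\{v,v'\}$ lie in $R_{ij}$, then adding the four equations gives $(u+u')(v+v')=0$. Hence $u=u'$ or $v=v'$.

Thus $X'=\Sigma_2$ is the countable union of the sets $\Sigma_2\cap R_{ij}$, each of which has empty double. So $X$ is removable, and $\mathcal K$ is universal Glivenko–Cantelli by Theorem 1.

If $Q$ is nonatomic, two applications of the Cauchy–Schwarz inequality give
$$Q^2(R_{ij})^4\le Q^4\{(u,u',v,v'):u=u'\text{ or }v=v'\}=0.$$
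Almost surely, then, the observations are distinct and no member of $\mathcal K$ contains two of them. Since each $Q(K)$ is zero, (a) follows.

(b) Write $\mathcal G=\{g_\theta:\theta\in\Theta\}$. The set of pairs $(x,\theta)$ such that $g_\theta(x_i)=1$ for all $i$ and $Pg_\theta<1$ is Borel, and it projects onto $\Omega$. By the Jankov–von Neumann theorem (Ref. 9, Theorem 18.1), it has a universally measurable selection. After a change on a $\mu$-null set, this is a Borel map $x\mapsto\vartheta(x)$. Let $x$ have law $\mu$, and write $g:=g_{\vartheta(x)}$.

Independently of $x$, assign the indices $i\in\mathbb N$ independently and uniformly to three sets $I,J,L$. Let $y:=\rho_I(x)$ and $z:=\rho_J(y)$, and put
$$a_i:=1_I(i)-1_J(i),\qquad b_i:=1_J(i)-1_L(i).$$
Each of these two sequences is i.i.d. with mean zero. By Lemma 2, each of $y$ and $z$ has law $\mu$ given the partition. Hence $(a_i)$ is independent of $y$, and $(b_i)$ is independent of $z$.

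Since $y_i=x_i$ for $i\in I$ and $z_i=y_i$ for $i\in J$,
$$a_ig(y_i)+b_ig(z_i)=1_I(i)\,g(x_i)-1_L(i)\,g(z_i).$$
Take expectations. The function $g$ depends only on $x$, so the last assertion of Lemma 2 gives
$$E\,a_ig(y_i)+E\,b_ig(z_i)=\tfrac13\,E\big(g(x_i)-Pg\big).\tag{6}$$
The right side equals $\frac13E(1-Pg)$, a positive number that does not depend on $i$. If $\mathcal G$ finitely shattered no infinite set, both terms on the left would tend to zero by Lemma 3. This contradiction proves (b). □

The class $\mathcal K$ itself localizes trivially, because each member may be deleted entirely. The counterexample is the class of complements.

**Corollary 2.** With $P$ and $\mathcal K$ as in Theorem 2, let $\mathcal C:=\{X\setminus K:K\in\mathcal K\}$. This is a Suslin universal Glivenko–Cantelli class, and $\|Q_n-Q\|_{\mathcal C}\le1/n$ almost surely for every nonatomic $Q$. It does not localize for $P$ to Suslin VC classes.

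More generally, let $\mathcal C_m$ be Suslin classes. Suppose that for each $m$ there is a Borel set $B_m$ with $P(B_m)>1/2$ that has no infinite subset finitely shattered by $\mathcal C_m$. Then $\mathcal C$ does not localize for $P$ to the $\mathcal C_m$.

*Proof.* Taking complements does not change $\|Q_n-Q\|$, so only the last assertion needs proof. Suppose that $\mathcal C$ localizes, and take $m$ with $P(A)\le1/2$ for all $A\in\mathcal D_m$. The class
$$\mathcal G:=\{X\setminus(V\cap B_m):V\in\mathcal C_m\}$$
is Suslin and finitely shatters no infinite set. For each $K\in\mathcal K$, some $A\in\mathcal D_m$ has $V:=(X\setminus K)\setminus A\in\mathcal C_m$. The corresponding member of $\mathcal G$ is $K\cup A\cup(X\setminus B_m)$. It includes $K$ and has measure less than one, contrary to Theorem 2(b). □

The sets $B_m$ exist when $\mathcal C_m$ is VC on each piece of a countable measurable partition, apart from a universally null piece. They also exist when all infinite finitely shattered sets lie in one universally null set. These are the other two sufficient conditions for the universal property in Ref. 8 (Corollary 4 and Proposition 8). So enlarging the Suslin VC classes in either way does not restore localization.

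The same identity gives a finite version, of optimal order in $n$.

**Corollary 3.** Let $P$ be coin tossing, let $\varepsilon>0$, and let $\mathcal U$ be a Suslin class of sets of dimension at most $d$, where $d\ge1$. Suppose that for each $x\in\Omega$ some $U\in\mathcal U$ with $P(U)\le1-\varepsilon$ includes $\{x_0,\dots,x_{n-1}\}$. Then
$$d\ge\frac{\varepsilon^2n}{36c_0^2}.$$

*Proof.* Select $U$ measurably in $x$, as before, and sum (6) over $i<n$ with $g=1_U$. The sum on the right is at least $n\varepsilon/3$. Given $y$ and the $|a_i|$, the nonzero $a_i$ are independent random signs, and likewise for $z$ and the $b_i$. By (1), the sum on the left is at most $2c_0\sqrt{dn}$. □

The sets $\{x_0,\dots,x_{n-1}\}$ themselves form a class of dimension at most $n$. Enlarging them to sets of measure $1/2$, within a Suslin class, therefore saves at most a constant factor in dimension.

*Remarks.* 1. In Theorem 2(b), "an infinite set" cannot be improved to "a Cantor set." Indeed, $\mathcal G=\mathcal K$ satisfies the hypothesis, and Theorem 1 applies to it.

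2. Under the continuum hypothesis, well-order $X$ in type $\omega_1$. The proper initial segments are countable, form a class of dimension one, and cover every countable set. So Theorem 2(b) cannot be proved with no measurability condition on $\mathcal G$.

3. For $K\in\mathcal K$, define a partial function to be $1$ on $K$, to be $0$ at the points outside $K$ that are not related by any $R_{ij}$ to a point of $K$, and to be undefined elsewhere. It equals $0$ almost everywhere for $P$, because in each section of $R_{ij}$ infinitely many digits are determined by earlier ones. These partial functions shatter no two points, since two points that can both receive the value $1$ are related. Yet every Suslin class of $[0,1]$-valued functions containing an extension of each of them finitely shatters an infinite set. This should be compared with the theorem of Alon, Hanneke, Holzman and Moran [2]. By a different method, and with no measurability assumption, they obtain a partial class of dimension one all of whose binary extensions have infinite dimension.
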